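# WHEN LEARNING MUST IMITATE EVOLUTION: MEMORY, ASPIRATIONS, AND REGRET

Claude

*Autonomous unpublished manuscript*

This article studies the continuous time limit of smooth, time-invariant learning rules for a decision maker who has $n$ actions and sees only the payoff of the action she takes. Her state consists of $d$ unrestricted memory variables and any finite number of aspiration levels, which respond to payoffs alone and forget the past exponentially fast. Suppose that the rule can be at rest in some decision problem. Then it can optimize in all problems, from all initial states, only if $d\ge n-1$. If $d=n-1$, it must obey a generalized replicator equation whenever aspirations have adjusted. The main result is an exact characterization for changing environments. A rule with $d=n-1$ that starts from a state of rest has no regret if and only if its choice probabilities are the gradient of a potential of cumulative payoffs that grows like their maximum. If the memory is the mixed strategy itself, the rule must therefore "follow the regularized leader." For these rules, aspirations either leave limit behavior unaffected or cause regret. One more memory variable overturns both characterizations.

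## 1. INTRODUCTION

A reinforcement learner remembers very little. She has a probability for each action, and perhaps a sense of which payoffs are satisfactory. Which learners of this kind make good decisions in the long run? Does it help them if their standard of satisfaction moves with experience?

Börgers and Sarin (2000) investigated these questions for a particular family of rules with two actions. They found that behavior is driven by a replicator force and a probability matching force, and that a moving aspiration level keeps the second force alive. The only members of their family that optimize in every problem reproduce the replicator dynamics of biological evolution. They also stressed that these rules need a smaller state space than the optimizing rule of Gilboa and Schmeidler (1996).

It is not clear from their analysis how much of this is due to the functional form. A different response to payoffs, a richer system of aspirations, or a cleverer use of the same memory might lead to good decisions by another route. The main general result, due to Börgers, Morales, and Sarin (2004), derives a generalized replicator equation from the requirement that performance improve in expectation from one period to the next. It does not restrict a learner who is asked to do well only in the long run.

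This article dispenses with the functional form and imposes only long-run requirements. The decision maker has $n$ actions and $d$ memory variables, which may stand for anything and may be updated in any smooth way. In addition she has finitely many aspiration levels. These depend on the payoffs she receives, regardless of which action produced them, and their memory fades. Like Börgers and Sarin, we work with the continuous time limit. We consider rules that can be at rest in at least one decision problem. This is automatic if the memory is the mixed strategy and the actions are treated symmetrically.

Our first result is that optimization in all decision problems, from all initial states, requires $d\ge n-1$. The mixed strategy is thus a memory of the smallest possible dimension. At this dimension the matching force must vanish whenever aspirations have adjusted, and a generalized replicator equation remains.

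Our main result lets the decision problem change over time, as it does in a game. We ask that the decision maker do as well on average as the best fixed action, that is, that she have *no regret*. It is well known that the replicator dynamics has this property, as does the larger class of rules that maximize cumulative payoff less a convex cost. We prove a converse. A rule whose memory is the mixed strategy, and which has no regret from one state of rest, belongs to that class. For arbitrary memories of dimension $n-1$ we give a necessary and sufficient condition.

The characterization has three consequences for these rules. The order of past experiences cannot matter. The riskiness of past payoffs cannot matter. And aspirations, however numerous and however they enter the rule, must cancel out of limit behavior.

We also show that the assumptions are tight. With $n$ memory variables there is a rule without regret that is not evolutionary. If the rule need never rest, so that it can contain a clock, two variables suffice to optimize in all fixed problems with any number of actions.

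Section 2 describes the learning rules, and Section 3 their continuous time limit. Section 4 contains the main results. Section 5 discusses related literature. Section 6 treats the discrete time process and games. The proofs are in the Appendix.

## 2. THE MODEL

There are $n\ge2$ actions. Payoffs belong to a finite set $X\subset\mathbb R$ with at least two elements. We write $\mathcal L$ for the set of lotteries with full support on $X$, and $\Delta$ for the set of completely mixed strategies. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, their sum is $\mathbf 1$, and $E=\{v\in\mathbb R^n: v\cdot\mathbf 1=0\}$.

DEFINITION 1. A *decision problem* is a list $F=(F_1,\dots,F_n)\in\mathcal L^n$, where $F_i$ is the payoff distribution of action $i$. Its vector of expected payoffs is $m(F)$. A problem of the form $\mathbf G=(G,\dots,G)$ is *neutral*.

DEFINITION 2. A *learning rule* consists of

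- a connected open set $M\subset\mathbb R^d$ of *memories* $y$ and an open set $A\subset\mathbb R^k$ of *aspirations* $a$, which together make up the *state* $z=(y,a)$;
- choice probabilities $p(z)\in\Delta$;
- adjustments $r_i(z,x)\in\mathbb R^d$ and $h(a,x)\in\mathbb R^k$.

It is a *reinforcement rule* if $M=\Delta$ and $p(y,a)=y$, so that $d=n-1$.

The case $k=0$ is that of exogenous aspirations. In each round the decision maker draws an action $i$ from $p(z)$ and receives a payoff $x$ drawn from $F_i$. With step size $\theta$, her new state is

$$
\big(y+\theta r_i(z,x),\; a+\theta h(a,x)\big). \tag{1}
$$

ASSUMPTION 1. The functions $p$, $r_i$, and $h$ are locally Lipschitz in the state. The derivatives of $p$ and $r_i$ with respect to $y$ exist and are continuous in $(y,a)$.

This assumption permits a kink at the aspiration level.

## 3. THE CONTINUOUS TIME LIMIT

3.1. *The Differential Equations.* In state $z$ and problem $F$, the payoff received has distribution $G=\sum_i p_i(z)F_i$. We call this the *experienced lottery*. If a round takes time $\theta$ and $\theta$ tends to zero, the state follows its expected motion:

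$$
\dot y=V(z;F)\equiv\sum_i p_i(z)\sum_x F_i(x)\,r_i(z,x),\qquad
\dot a=h(a,G)\equiv\sum_x G(x)\,h(a,x). \tag{2}
$$

An *environment* is a piecewise continuous path $t\mapsto F_t$ of decision problems, with one-sided limits in $\mathcal L^n$. Equation (2) then holds with $F_t$ in place of $F$. We write $p_t=p(z_t)$.

ASSUMPTION 2. For every compact set of initial states and every finite horizon, the solutions of (2) in all environments remain in one compact subset of $M\times A$.

ASSUMPTION 3. For every $G\in\mathcal L$, all solutions of $\dot a=h(a,G)$ converge to a rest point $\bar a(G)$, which is continuous in $G$. There are $C,\kappa>0$, which may depend on $G$, such that $|a_t-\bar a(G)|\le Ce^{-\kappa t}|a_0-\bar a(G)|$ whenever $a_0$ is close enough to $\bar a(G)$.

Assumption 3 allows moving averages of arbitrary functions of the payoff, taken at several speeds. It also allows aspirations that rise and fall at different rates. Assumptions 1–3 are maintained throughout.

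DEFINITION 3. A *rest state* is a state that is a rest point of (2) in some decision problem. A *matching state* is a state that is a rest point in some problem in which expected payoffs are not all equal.

In a matching state the decision maker goes on choosing an inferior action with constant positive probability. Probability matching is the classic instance.

Every reinforcement rule that treats the actions symmetrically has rest states. In the neutral problem $\mathbf G$, the uniform mixed strategy and the aspiration $\bar a(G)$ do not move.

3.2. *Four Examples.* The rule of Cross (1973) is the reinforcement rule with $r_i=x(e_i-p)$ and $k=0$. Its limit is the replicator equation $\dot p_i=p_i(m_i-p\cdot m)$; see Börgers and Sarin (1997).

The rule of Börgers and Sarin (2000) has $n=2$ and $h=\beta(x-a)$ with $\beta>0$. Its differential equation can be rearranged as

$$
\dot p_1=p_1p_2(m_1-m_2)+(p_2-p_1)\sum_xG(x)\max\{a-x,0\}. \tag{3}
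$$

The second term moves behavior even when the two actions are identical.

The *ratio rule*, for positive payoffs, is the reinforcement rule with $r_i=(x/a)(e_i-p)$ and $h=x-a$. It has the same limit as cumulative reinforcement with forgetting (Harley, 1981; Erev and Roth, 1998), with total propensity in the role of the aspiration level. This limit is the replicator equation with speed $1/a$.

The *gradient bandit* (Sutton and Barto, 2018) has $M=E$, probabilities $p_i$ proportional to $e^{y_i}$, and $r_i=(x-a)(e_i-p)$. We take its baseline to be a moving average, $h=x-a$. Its limit is $\dot y_i=p_i(m_i-p\cdot m)$.

All four examples have $d=n-1$ and satisfy our assumptions.

## 4. ASYMPTOTIC OPTIMIZATION

Define the vectors of cumulative payoffs and of regrets by

$$
U_t=\int_0^t m(F_s)\,ds,\qquad R_t=U_t-\Big(\int_0^t p_s\cdot m(F_s)\,ds\Big)\mathbf 1 .
$$

DEFINITION 4. A rule has *no regret from $z_0$* if, starting from $z_0$,

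$$
\limsup_{t\to\infty}\ \frac1t\max_i R_{i,t}\le0 \tag{4}
$$

in every environment. A rule is *optimal* if (4) holds in every constant environment, from every initial state.

The first criterion goes back to Hannan (1957). The second resembles that of Börgers and Sarin (2000), but asks only that average payoff converge to the maximum.

4.1. *Fixed Decision Problems.* An optimal rule clearly has no matching state. We can say exactly when this is so for rules with small memories.

PROPOSITION 1. *Consider a rule that has a rest state.*

*(i) If $d<n-1$, the rule has a matching state, and hence is not optimal.*

*(ii) If $d=n-1$, the rule has no matching state if and only if, for every $y\in M$ and $G\in\mathcal L$, there is at $z=(y,\bar a(G))$ a linear map $B(z):\mathbb R^n\to\mathbb R^d$ with kernel $\mathbb R\mathbf 1$ such that*

$$
V(z;F)=B(z)\,m(F) \tag{5}
$$

*for all problems $F$ whose experienced lottery at $z$ is $G$. In particular, every optimal rule satisfies (5).*

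Equation (5) is a generalized replicator equation. Motion is linear in the differences between expected payoffs, and it stops exactly when they vanish. For a reinforcement rule with two actions, (5) says that $\dot p_1$ is a nonzero, state-dependent multiple of $p_1p_2(m_1-m_2)$. Thus any term that behaves like the second term of (3) destroys optimality.

The intuition is a count of dimensions. To hold the memory still, a problem must satisfy $d$ linear equations. If there is no matching state, these must imply the $n-1$ equations $m_1=\dots=m_n$. When $d=n-1$, the two systems are therefore equivalent. The equations then have full rank, so that neighboring states can be held still too, and the conclusion spreads through the state space.

Proposition 1 leaves room for endogenous aspirations. The ratio rule is optimal, since its aspiration level changes only the speed of the replicator dynamics.

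4.2. *Changing Decision Problems.* This room disappears when the problem can change.

DEFINITION 5. A *potential* is a continuously differentiable function $\Psi:\mathbb R^n\to\mathbb R$ with $\nabla\Psi(U)\in\Delta$ for all $U$. A rule *follows* $\Psi$ from $z_0$ if, starting from $z_0$,

$$
p_t=\nabla\Psi(U_t)\qquad\text{in every environment and at every time.} \tag{6}
$$

A potential satisfies $\Psi(U+c\mathbf 1)=\Psi(U)+c$. Hence only differences between cumulative payoffs matter in (6).

PROPOSITION 2. *Let $d=n-1$, and let $z_0$ be a rest state.*

*(i) The rule has no regret from $z_0$ if and only if it follows from $z_0$ a potential that satisfies*

$$
\Psi(U)=\max_iU_i+o(|U|)\qquad\text{as }|U|\to\infty . \tag{7}
$$

*(ii) If a reinforcement rule has no regret from $z_0$, then $\Psi$ is twice continuously differentiable, its Hessian is positive definite on $E$, and $\nabla\Psi$ is a diffeomorphism from $E$ onto $\Delta$. There is a strictly convex function $c$ on $\Delta$ such that in every environment*

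$$
p_t=\arg\max_{p\in\Delta}\ \{p\cdot U_t-c(p)\}. \tag{8}
$$

Behavior of the form (8) is known as following the regularized leader. Our decision maker was not assumed to record cumulative payoffs, or to maximize anything. To avoid regret she must act as if she did both. Moreover, the aspirations do not appear in (6) or (8). They may affect the noise in the discrete process, but they have no effect on limit behavior.

The proof has two parts. In the first, the environment holds the experienced lottery fixed, which freezes aspirations. By the argument behind Proposition 1, it can then steer the memory along any curve, in either direction. Reversing a closed curve reverses the regret collected along it, and a closed curve can be repeated forever. Regret around closed curves must therefore be zero. This makes regret a function of the memory and yields the potential.

The second part deals with moving aspirations, whose motion cannot in general be reversed. Any path of aspirations can also be produced by neutral problems, in which no regret arises. We show that such paths attain an upper bound on regret that all paths must respect. The first-order condition for attaining this bound gives (6).

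Under the familiar assumption that actions not chosen keep their relative probabilities, only the ordinary replicator equation survives.

COROLLARY 1. *Let $n\ge3$. Consider a reinforcement rule with $r_i(z,x)=\alpha_i(z,x)(e_i-p)$, where the $\alpha_i$ are real-valued functions of either sign. The rule has no regret from a rest state $z_0$ if and only if there is a constant $\lambda>0$ such that, starting from $z_0$, $\dot p_i=\lambda p_i(m_i-p\cdot m)$ in every environment.*

Proposition 2 also gives a practical test. The ratio rule follows no potential, because a neutral spell with a different mean changes the response to later payoffs. The gradient bandit, started from $y=0$, follows no potential if $n\ge3$; the calculation is in the Appendix. Both rules therefore have regret.

4.3. *The Role of Memory and Rest.* Neither the bound on $d$ nor the existence of a rest state can be dropped.

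PROPOSITION 3. *Let $k=0$.*

*(i) There is a rule with $d=n$ that has rest states and has no regret from every state, but whose choice probabilities move in neutral problems and which follows no potential.*

*(ii) For every $n$ there is an optimal rule with $d=2$ and no rest state.*

*(iii) If $n\ge3$, there is no optimal rule with $d\le1$.*

With exogenous aspirations, the smallest memory of an optimal rule thus has dimension $n-1$ among rules that can rest, and dimension $\min\{n-1,2\}$ among all rules. The rule in (i) estimates payoff differences and responds to them ever more sharply. The rule in (ii) uses one variable as a clock and the other as a register in which it repeatedly computes the best action.

## 5. RELATED LITERATURE

Earlier derivations of replicator dynamics from performance criteria use short-run criteria. Lakshmivarahan and Thathachar (1973) and Börgers, Morales, and Sarin (2004) study rules that improve in expectation at each step. Schlag (1998) does so for imitation. Equation (5) is the counterpart of the generalized replicator equation of Börgers, Morales, and Sarin. Proposition 1 obtains it from a long-run criterion, and allows endogenous aspirations and memories other than mixed strategies. Its logic is akin to the internal model principle of control theory (Francis and Wonham, 1976).

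The sufficiency half of Proposition 2 is essentially known. Rustichini (1999) studies the optimality of linear and exponential learning rules. Sorin (2009) proves that exponential weights have no regret in continuous time, and Kwon and Mertikopoulos (2017) treat general convex costs. Mertikopoulos and Sandholm (2016) relate (8) to replicator equations. Our contribution is necessity.

The closest work on necessity starts from stronger premises. Cheung and Piliouras (2021) consider dynamics in which behavior is, by assumption, a function of cumulative payoffs, and connect the gradient form to a conservation property and to bounded regret. Abernethy, Chen, and Vaughan (2013) derive convex potentials for market makers from axioms that include path independence. In Proposition 2, dependence on cumulative payoffs, path independence, and conservation are all conclusions. The device of constructing a state function from an inequality on cycles comes from thermodynamics and the theory of dissipative systems (Willems, 1972). Abdelraouf and Shamma (2026) use control theory to compare the replicator dynamics with variants that use additional information about each action's payoff.

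The rule in Proposition 3(i) is a discounted version of smooth fictitious play (Fudenberg and Levine, 1995). That a clock can substitute for memory is known for discrete algorithms (Cover, 1968; see also Liau et al., 2018). Proposition 3(ii) is a smooth counterpart.

## 6. EXTENSIONS

So far we have let the step size tend to zero before the horizon tends to infinity. The need for a potential is not an artifact of this order of limits.

Call a rule *responsive at* $a_0$ if, at every state $(y,a_0)$, the changes in $F$ that leave the experienced lottery unchanged produce changes in $V$ that span $\mathbb R^d$. All four examples of Section 3.2 are responsive.

PROPOSITION 4. *Let $d=n-1$, let $z_0=(y_0,a_0)$ be a rest state, and let the rule be responsive at $a_0$. Suppose that it follows no potential from $z_0$. Then there are an action $i$ and a constant $\zeta>0$ with the following property. Let process (1) run from $z_0$ for $N$ rounds with step size $\theta_N$, where $N\theta_N\to\infty$ and $\theta_N\log N\to0$. The problems $F_s$ can be chosen, as functions of past play, so that the received payoffs $x_s$ satisfy*

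$$
\Pr\Big\{\sum_{s=1}^N\big[m_i(F_s)-x_s\big]\ge\zeta N\Big\}\to1 .
$$

The process stays in a compact subset of the state space with probability tending to one, so it does not matter how (1) is defined near the boundary. The result covers all step sizes $N^{-\gamma}$ with $0<\gamma<1$.

Proposition 2 also restricts learning in games, where each player's environment is generated by the other's behavior.

COROLLARY 2. *Let each player in a two-player constant-sum game, with payoffs in $X$, use a reinforcement rule and start at a rest state from which that rule has no regret. Then, in the continuous time limit, play stays bounded away from any given completely mixed equilibrium unless it starts there.*

For players who follow the regularized leader, this is due to Mertikopoulos, Papadimitriou, and Piliouras (2018), whose conserved quantity we use. The corollary shows that no other reinforcement rule without regret, and no system of aspirations in our class, avoids the difficulty.

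Two limitations remain. For fixed problems we have characterized the absence of matching states, which is necessary for optimality, but we have not characterized optimality itself. Also, step sizes that decline during play act as a clock, and lie outside Propositions 1, 2, and 4.

## APPENDIX

We extend $V(z;\cdot)$ and $m(\cdot)$ linearly to lists of signed measures on $X$. Let $\mathcal C$ be the space of lists $C=(C_1,\dots,C_n)$ in which each $C_i$ has total mass zero. Define

$$
(P_zC)_i=C_i-\sum_jp_j(z)C_j,\qquad \mathcal D(z)=P_z\,\mathcal C .
$$

The problems with experienced lottery $G$ at $z$ are the elements of $\mathcal L^n$ of the form $\mathbf G+D$ with $D\in\mathcal D(z)$. In such a problem $\dot R=m(D)$.

Fix a signed measure $\xi$ with mass zero and $\sum_x x\,\xi(x)=1$. For $v\in\mathbb R^n$ write $v\xi=(v_1\xi,\dots,v_n\xi)$. Then $m(P_z(v\xi))=v-(p(z)\cdot v)\mathbf 1$. Hence $m$ maps $\mathcal D(z)$ onto the $(n-1)$-dimensional space $p(z)^\perp$. For every state $z$ define

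$$
B(z)v=V\big(z;P_z(v\xi)\big).
$$

This map is locally Lipschitz in $z$, and $B(z)\mathbf 1=0$. By $B(z)^{-1}$ we mean the inverse of its restriction to $E$, when that exists.

LEMMA 1. *Let $z=(y,\bar a(G))$. Among the problems with experienced lottery $G$ at $z$, suppose that $z$ is a rest point in at least one, and in none with unequal expected payoffs. Then $d\ge n-1$. If $d=n-1$, then $B(z)$ has kernel $\mathbb R\mathbf 1$ and (5) holds for all these problems. In particular, $V(z;\mathbf G)=0$.*

PROOF. The map $W(D)=V(z;\mathbf G+D)$ is affine from $\mathcal D(z)$ to $\mathbb R^d$. Its zero set $Z$ is a nonempty affine subspace of codimension at most $d$. The points of $Z$ with $\mathbf G+D\in\mathcal L^n$ form a nonempty relatively open subset of $Z$. Each of them makes $z$ a rest point, because $h(\bar a(G),G)=0$. Each therefore has equal expected payoffs, which means $m(D)=0$.

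It follows that $Z$ is contained in the kernel of $m$ on $\mathcal D(z)$, which has codimension $n-1$. Thus $d\ge n-1$. If $d=n-1$, the two subspaces coincide, and $W$ is linear with the same kernel as $m$. For $F=\mathbf G+D$, the difference $D-P_z(m(F)\xi)$ lies in this kernel, which gives (5). Finally, $P_z(v\xi)$ lies in the kernel only if $v\in\mathbb R\mathbf 1$. □

PROOF OF PROPOSITION 1. By Assumption 3, a rest point with experienced lottery $G$ has $a=\bar a(G)$. Lemma 1 therefore gives (i), and the "if" part of (ii) is immediate.

Suppose that $d=n-1$ and that there is no matching state. Let $Q$ be the set of pairs $(y,G)$ with $V(y,\bar a(G);\mathbf G)=0$. It is closed in $M\times\mathcal L$, and it is nonempty by Lemma 1. At points of $Q$, Lemma 1 gives (5) and the invertibility of $B$.

For $(y,G)$ near a point of $Q$, put $z=(y,\bar a(G))$ and $v=-B(z)^{-1}V(z;\mathbf G)$. This vector is well defined and small. Hence $\mathbf G+P_z(v\xi)$ is a decision problem, and $z$ is a rest point in it. By Lemma 1, $(y,G)\in Q$. So $Q$ is open as well as closed, and equals the connected set $M\times\mathcal L$. □

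PROOF OF PROPOSITION 2. Write $z_0=(y_0,a^*)$. Let $G^*$ be the experienced lottery in a problem in which $z_0$ is a rest point, so that $a^*=\bar a(G^*)$. Call a state *reachable* if some environment leads to it from $z_0$ in finite time.

A *pump* consists of a reachable state $\bar z$, an action $i$, and numbers $\rho,\tau,\eta>0$ with the following property. The closed ball of radius $\rho$ around $\bar z$ lies in the state space. From every state in this ball, some environment leads in time $\tau$ to a state within $\rho/2$ of $\bar z$, while $R_i$ increases by at least $\eta$.

If the rule has no regret from $z_0$, two conditions hold:

(C1) No reachable state $(y,a^*)$ is a rest point in a problem with experienced lottery $G^*$ and unequal expected payoffs.

(C2) There is no pump.

Indeed, if either failed, the environment could lead the learner to the state in question and then make some component of regret grow linearly. Steps 1 to 6 use only (C1) and (C2), and show that the rule follows a potential.

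STEP 1 (*Steering*). Put $b(z)=V(z;\mathbf G^*)$. There is a $\delta>0$ such that

$$
F[z,v]=\mathbf G^*+P_z(v\xi)
$$

is a decision problem for all $z$ and all $v\in E$ with $|v|\le\delta$. In this problem

$$
\dot y=b(z)+B(z)v,\qquad \dot a=h(a,G^*),\qquad \dot R=v-(p(z)\cdot v)\mathbf 1. \tag{A.1}
$$

Where $B(z)$ is invertible, we can give the memory the velocity $u$ by choosing $v=B(z)^{-1}(u-b(z))$, provided that $|v|\le\delta$. We call this *steering*.

Call $y$ *regular* if $(y,a^*)$ is reachable and $b(y,a^*)=0$. By (C1) and Lemma 1, $y_0$ is regular, and $B(y,a^*)$ is invertible at every regular $y$. If $y'$ is close to a regular $y$, we can steer the state from $(y,a^*)$ to $(y',a^*)$ and hold it there. Lemma 1 then shows that $y'$ is regular. So the regular memories form an open set. Let $M_1$ be its connected component containing $y_0$.

Define a continuous $\mathbb R^n$-valued differential form on $M_1$ by

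$$
\omega_y(u)=v-(p(y,a^*)\cdot v)\mathbf 1,\qquad v=B(y,a^*)^{-1}u .
$$

With $a=a^*$, the memory can be steered along any piecewise smooth curve $\gamma$ in $M_1$, if the curve is traversed slowly enough. Regret then changes by $\int_\gamma\omega$.

STEP 2 (*Relaxation*). Let $\Omega$ be the set of states from which, in the constant problem $\mathbf G^*$, the memory converges to a point of $M_1$. Denote this point by $\pi(z)$. We claim:

(a) $\Omega$ is open.

(b) If $z_\nu\in\Omega$ converge to a state $z$, and $\pi(z_\nu)=w$ for all $\nu$, then $z\in\Omega$.

Fix $w\in M_1$ and a closed ball in $M_1$ of radius $2\sigma$ around $w$. Since $b(\cdot,a^*)=0$ on this ball, we have $|b(y,a)|\le L|a-a^*|$ there, for some $L$ and all $a$ near $a^*$. By Assumption 3 there is an $\epsilon>0$ such that, once $|a-a^*|<\epsilon$, the total distance that the memory subsequently travels inside the ball is at most $\sigma/2$.

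This has two consequences. The open box $\{|y-w|<\sigma,\ |a-a^*|<\epsilon\}$ lies in $\Omega$. And a state of $\Omega$ with $|a-a^*|<\epsilon$ and $\pi(z)=w$ has $|y-w|\le\sigma/2$.

A solution converging to $(w,a^*)$ enters the box, and so do solutions starting nearby. This proves (a). For (b), choose a time at which the solution from $z$ has $|a-a^*|<\epsilon$. For large $\nu$ the solution from $z_\nu$ does too, and so has $|y-w|\le\sigma/2$ at that time. By continuity the solution from $z$ is then in the box.

STEP 3 (*The cycle inequality*). Suppose that an environment of finite duration leads from $(y,a^*)$, with $y\in M_1$, to a state $z\in\Omega$, and changes regret by the vector $J$. We claim that, for every piecewise smooth curve $\gamma$ in $M_1$ from $\pi(z)$ to $y$,

$$
J+\int_\gamma\omega\le0\quad\text{in every component.} \tag{A.2}
$$

Suppose instead that component $i$ equals $3\eta>0$. We construct a pump at $\bar z=(y,a^*)$.

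Parametrize $\gamma$ so slowly that steering along it at $a=a^*$ needs only $|v|\le\delta/2$. From a state $(y',a')$ near $(\pi(z),a^*)$, consider the following *return*. Steer the memory along the straight segment to $\pi(z)$ in one unit of time, then along $\gamma$, and then hold it at $y$. Throughout, $|a_t-a^*|\le Ce^{-\kappa t}|a'-a^*|$. Hence the return is feasible when $(y',a')$ is close enough to $(\pi(z),a^*)$.

Now let $(y',a')$ tend to $(\pi(z),a^*)$. The regret collected on the segment tends to zero, and that collected on $\gamma$ tends to $\int_\gamma\omega$. During the holding phase $|v|$ is at most a constant times $|a_t-a^*|$, so the regret collected there tends to zero uniformly in the length of the phase. We can thus fix a small open neighborhood $O$ of $(\pi(z),a^*)$ from which the return raises $R_i$ by at least $\int_\gamma\omega_i-\eta$, however long the holding phase lasts.

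Append to the given environment a spell of $\mathbf G^*$ long enough to bring the state from $z$ into $O$. This spell adds no regret. By continuous dependence, there is a $\rho>0$ such that the extended environment leads every state within $\rho$ of $\bar z$ into $O$ and raises $R_i$ by at least $J_i-\eta$. Follow it by the return, with a fixed holding time long enough to ensure $|a-a^*|\le\rho/2$. The whole cycle has fixed duration, ends within $\rho/2$ of $\bar z$, and raises $R_i$ by at least $\eta$. This contradicts (C2).

STEP 4 (*The potential*). Apply (A.2) with an environment of duration zero to a closed curve and to its reverse. It follows that $\omega$ integrates to zero around every closed curve in $M_1$. So $\omega=dS$ for a continuously differentiable $S:M_1\to\mathbb R^n$ with $S(y_0)=0$. Inequality (A.2) becomes

$$
S(y)+J\le S(\pi(z)). \tag{A.3}
$$

Let $Y(y)$ be the orthogonal projection of $S(y)$ on $E$. Its derivative is $B(y,a^*)^{-1}$, so $Y$ is a local diffeomorphism.

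Start at $(y,a^*)$ with $y\in M_1$, and apply $F[z_t,v]$ with a constant $v$. By Assumption 2 the solution exists for all time. The set of times at which $y_t$ is regular is open. It is also closed, since every state of the solution is reachable and $b$ is continuous. Hence $y_t\in M_1$ and $Y(y_t)=Y(y)+tv$ for all $t$.

Thus every line segment in $E$ starting at $Y(y)$ lifts to a curve in $M_1$ starting at $y$. A local homeomorphism from a connected open set to a Euclidean space that has this line lifting property is a homeomorphism onto that space (Plastock, 1974). So $Y:M_1\to E$ is a diffeomorphism.

For each $U\in\mathbb R^n$ there is therefore exactly one number $\Psi(U)$ with $U-\Psi(U)\mathbf 1\in S(M_1)$. The function $\Psi$ is continuously differentiable, $\nabla\Psi\cdot\mathbf 1=1$, and $\Psi\circ S=0$. The derivative of $S$ at $y$ has range $p(y,a^*)^\perp$. Hence

$$
\nabla\Psi(S(y))=p(y,a^*).
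$$

Since $\nabla\Psi$ is constant in the direction $\mathbf 1$, the function $\Psi$ is a potential. It is strictly increasing in each argument and vanishes on $S(M_1)$. Consequently,

$$
S(w)\le S(w')\quad\text{implies}\quad w=w'. \tag{A.4}
$$

STEP 5 (*Neutral histories leave no permanent trace*). Fix an arbitrary environment $(F_t)$. Let $(y_t,a_t)$ be the solution from $z_0$, and let $G_t$ be the experienced lottery. Any solution that starts with aspiration $a^*$ and has experienced lotteries $G_t$ has the same aspirations $a_t$.

For $w\in M_1$, let $\Phi_t(w)$ be the memory at time $t$ in the neutral environment $(\mathbf G_t)$, starting from $(w,a^*)$. By Assumptions 1 and 2, $\Phi_t$ is a diffeomorphism from $M_1$ onto an open subset of $M$, and its derivative $\Phi_t'(w)$ is continuous in $(t,w)$. We claim that

$$
(\Phi_t(w),a_t)\in\Omega\quad\text{and}\quad\pi(\Phi_t(w),a_t)=w\qquad\text{for all }t. \tag{A.5}
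$$

The set of times at which the first statement holds contains zero and is open by Step 2(a). At these times (A.3) applies with $J=0$, and (A.4) gives the second statement. Step 2(b) then shows that the set is closed. This proves (A.5).

STEP 6 (*The first-order condition*). Consider a solution with aspirations $a_s$ in problems $\mathbf G_s+D_s$, where $D_s\in\mathcal D(z_s)$. As long as its memory can be written as $\Phi_s(w_s)$ with $w_s\in M_1$, linearity of $V$ and the chain rule give

$$
\dot w_s=\Phi_s'(w_s)^{-1}V(z_s;D_s). \tag{A.6}
$$

For $z=(\Phi_s(w),a_s)$ and $C\in\mathcal C$, define

$$
\Lambda(s,w)C=m(P_zC)-S'(w)\,\Phi_s'(w)^{-1}V(z;P_zC).
$$

This is continuous in $(s,w)$.

Fix $w$, $C$, and $t$. Start at $(w,a^*)$ and use $D_s=\varepsilon P_{z_s}C$ on $[0,t]$. For small $|\varepsilon|$ this defines an environment, (A.6) applies throughout, and $w_s\to w$ uniformly as $\varepsilon\to0$. By (A.5), the final state lies in $\Omega$ and $\pi(z_t)=w_t$. So (A.3) and (A.6) give

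$$
\varepsilon\int_0^t\Lambda(s,w_s)C\,ds\le0 .
$$

Divide by $|\varepsilon|$ and let $\varepsilon$ tend to zero from either side. We obtain $\int_0^t\Lambda(s,w)C\,ds=0$ for all $t$, and hence $\Lambda=0$. That is, at $z=(\Phi_s(w),a_s)$,

$$
S'(w)\,\Phi_s'(w)^{-1}V(z;D)=m(D)\qquad\text{for all }D\in\mathcal D(z). \tag{A.7}
$$

The left side is orthogonal to $\nabla\Psi(S(w))$, because $\Psi\circ S=0$. The right side ranges over $p(z)^\perp$. Both $p(z)$ and the gradient are probability vectors, so

$$
p(\Phi_s(w),a_s)=\nabla\Psi(S(w)). \tag{A.8}
$$

Return now to the solution $(y_t,a_t)$ of Step 5, for which $D_t=F_t-\mathbf G_t$. The condition $y_t\in\Phi_t(M_1)$ holds at $t=0$ and is open in $t$. While it holds, write $y_t=\Phi_t(w_t)$. Equations (A.6) and (A.7) then give $S(w_t)=R_t$.

There can be no first time at which the condition fails. As $t$ approached such a time, $R_t$ would converge. Since $Y$ is a homeomorphism onto $E$, $w_t$ would converge in $M_1$, and the condition would hold at that time as well. Therefore, by (A.8),

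$$
p_t=\nabla\Psi(R_t)=\nabla\Psi(U_t)\qquad\text{for all }t.
$$

The potential was constructed before the environment was chosen, so the rule follows it.

STEP 7 (*Growth*). If a rule follows $\Psi$, its cumulative expected payoff is $\Psi(U_t)-\Psi(0)$. Hence

$$
\max_iR_{i,t}=\max_iU_{i,t}-\Psi(U_t)+\Psi(0).
$$

Since $|U_t|=O(t)$, condition (7) implies no regret.

Conversely, no regret in constant environments gives $\Psi(tv)/t\to\max_iv_i$ for all $v\in(\min X,\max X)^n$. Adding multiples of $\mathbf 1$ and rescaling extends this to all $v\in\mathbb R^n$. The functions $v\mapsto\Psi(tv)/t$ share a Lipschitz constant, so the convergence is uniform on the unit sphere. This is (7), and part (i) is proved.

STEP 8 (*Convexity*). For a reinforcement rule, Step 4 shows that the restriction of $\nabla\Psi$ to $E$ is $Y^{-1}$. So $\Psi$ is twice continuously differentiable, with a Hessian that is nonsingular on $E$.

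For each $p\in\Delta$, condition (7) implies that $\Psi(U)-p\cdot U\to\infty$ as $|U|\to\infty$ in $E$. This function therefore has a minimum on $E$, at which $\nabla\Psi=p$. Thus $M_1=\Delta$. At such a minimum the Hessian is positive definite on $E$. Being continuous and nonsingular, it is positive definite on $E$ at every point. The conjugate $c(p)=\max_U\{p\cdot U-\Psi(U)\}$ is then strictly convex on $\Delta$, and (6) is equivalent to (8). □

PROOF OF COROLLARY 1. The replicator equation follows the potential $\lambda^{-1}\log\sum_ip_{i,0}e^{\lambda U_i}$, which satisfies (7).

Conversely, suppose that there is no regret. By Step 8, every state $(p,a^*)$ is reachable. Differentiating (6) shows that $V(p,a^*;F)=H(p)m(F)$ for all $F$, where $H(p)$ is the Hessian of $\Psi$ at $Y(p)$.

Changing $F_i$ alone changes $V$ by a multiple of $e_i-p$. So $H(p)e_i=\lambda_ip_i(e_i-p)$ for some numbers $\lambda_i$. Since $H(p)\mathbf 1=0$, these numbers have a common value $\lambda(p)$, which is positive.

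In the coordinates $\ell_i=\log(p_i/p_n)$, $i<n$, it follows that $d(Y_i-Y_n)=d\ell_i/\lambda$. Hence $Y_i-Y_n$, and with it $\lambda$, depends on $\ell_i$ alone. This holds for both $i=1$ and $i=2$, so $\lambda$ is constant. Equation (6) now gives the replicator equation in every environment. □

THE GRADIENT BANDIT. If this rule followed a potential from $y=0$, its memory would be a function of the projection of $U_t$ on $E$. The derivative of this function would be $v\mapsto(p_i(v_i-p\cdot v))_i$, which is invertible on $E$. Near $y=0$, the form $dy_1/p_1-dy_2/p_2$ would then be the differential of $U_1-U_2$, and hence closed. But on the plane where $y_1+y_2+y_3=0$ and all other coordinates vanish, its exterior derivative is

$$
-\Big[\frac{p_2-p_3}{p_1}+\frac{p_1-p_3}{p_2}\Big]\,dy_1\wedge dy_2 .
$$

This is nonzero whenever $p_1=p_2\ne p_3$. □

PROOF OF PROPOSITION 3. (i) Let the memory be $(q,\beta)\in E\times(0,\infty)$, and let $p_i$ be proportional to $e^{\beta q_i}$. After action $i$ and payoff $x$, adjust $q$ by $(x/p_i)(e_i-\mathbf 1/n)-q$, and adjust $\beta$ by $|q|^2$. Then

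$$
\dot q=m-\tfrac1n(m\cdot\mathbf 1)\mathbf 1-q,\qquad\dot\beta=|q|^2 .
$$

The assumptions hold, $q$ is bounded, and states with $q=0$ are rest states. In a neutral problem $q$ decays exponentially and $\beta$ stays bounded, so $p$ returns to the uniform distribution. Under (6) it would stay constant. Hence the rule follows no potential.

Regret satisfies

$$
\dot R_i=(\dot q_i-p\cdot\dot q)+(q_i-p\cdot q).
$$

Put $\psi=\beta^{-1}\log\sum_je^{\beta q_j}$. This function is decreasing in $\beta$ and has gradient $p$ in $q$, so $\dot\psi\le p\cdot\dot q$. The integral of the first bracket is thus at most the change in $q_i-\psi$, which is bounded.

The second bracket is at most $\min\{\beta^{-1}\log n,\,2|q|\}$. If $\beta\to\infty$, the integral of this bound is $o(t)$. Otherwise $\int_0^\infty|q|^2\,dt<\infty$, and the Cauchy–Schwarz inequality gives the same conclusion.

(ii) Let $i^*(m)$ be the smallest index of a best action. As $\nu\to\infty$, the continuous functions

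$$
g_\nu(m)=\frac{\sum_i i\,e^{\nu^2m_i-\nu i}}{\sum_ie^{\nu^2m_i-\nu i}}
$$

converge to $i^*(m)$ for every $m$. By the Stone–Weierstrass theorem there are finite sums $f_\nu(m)=\sum_lc_le^{v_l\cdot m}$ within $1/\nu$ of $g_\nu$ on $[\min X,\max X]^n$.

Let the memory be $(\tau,s)\in\mathbb R^2$, with $\dot\tau=1$ and $p_i$ proportional to $e^{-\tau(s-i)^2}$. For smooth functions $v(\tau)\in\mathbb R^n$, $g(\tau)$, and $c(\tau)$, adjust $s$ after action $i$ and payoff $x$ by $(v_i(\tau)x/p_i-g(\tau))s+c(\tau)$. Then

$$
\dot s=(v(\tau)\cdot m-g(\tau))s+c(\tau).
$$

The assumptions hold, and there is no rest state.

Using smooth bump functions, we can in one unit of time multiply $s$ by $1/\nu$, multiply it by $e^{\pm v_l\cdot m}$, or add $c_l$. Multiplying by $e^{-v_l\cdot m}$, adding $c_l$, and multiplying by $e^{v_l\cdot m}$ has the net effect of adding $c_le^{v_l\cdot m}$. So a finite sequence of these operations, which does not depend on $m$, replaces $s$ by $s/\nu+f_\nu(m)$.

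Let this sequence be stage $\nu$, for $\nu=2,3,\dots$. Separate the stages by pauses in which $s$ is constant, and make the pauses so long that the stages occupy a vanishing fraction of time. From any initial state, the values of $s$ in the pauses are bounded, and therefore converge to $i^*(m)$. During the pauses the probability of action $i^*(m)$ thus tends to one. The rule is optimal.

(iii) By Proposition 1, an optimal rule with $d\le1<n-1$ has no rest state. So $d=1$, and $V$ has a constant sign on $M\times\mathcal L^n$, say positive.

Take problems $F$ and $F'$ in which actions 1 and 2, respectively, are uniquely best. By full support, $F=\varepsilon F'+(1-\varepsilon)F''$ for some $\varepsilon>0$ and some problem $F''$. Hence $V(y;F)\ge\varepsilon V(y;F')$ for all $y$, and likewise with the roles reversed.

The two solutions from a given memory therefore trace the same path, at speeds whose ratio is bounded above and away from zero. The time average of $1-p_1$ tends to zero in $F$. It must then do so in $F'$, which contradicts optimality. □

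PROOF OF PROPOSITION 4. By Steps 1 to 6 above, (C1) or (C2) fails. We first show that there is a pump in either case.

Suppose that (C1) fails at $\bar z=(y,a^*)$ and the problem $\mathbf G^*+D$. For a best action $i$ of this problem, $m_i(D)>0$. By responsiveness, the linear map $C\mapsto V(\bar z;P_{\bar z}C)$ is onto. Hence, for $z$ near $\bar z$ and small $u$, there is a continuous choice $C(z,u)$, with $C(\bar z,0)=D$, such that the problem $\mathbf G^*+P_zC(z,u)$ gives the memory the velocity $u$.

From any state in a small ball around $\bar z$, use these problems to move the memory to $y$ in one unit of time and then hold it there. The aspiration stays near $a^*$ and converges to it, while $\dot R_i\ge m_i(D)/2$. A long enough holding time gives a pump.

Now fix a pump $(\bar z,i,\rho,\tau,\eta)$ and write $\theta=\theta_N$. We implement an environment in discrete time by using, in each round, its average over the corresponding interval of length $\theta$. First implement an environment that leads to $\bar z$. Then proceed in blocks of $\lceil\tau/\theta\rceil$ rounds. At the start of each block, choose the environment that the pump prescribes for the current state, which is determined by past play.

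Treat $\theta\sum_s[m_i(F_s)-x_s]$ as an additional coordinate, whose continuous counterpart is $R_i$. By Assumption 2, all the continuous solutions involved stay in one compact set of states. Stop the process if it leaves a compact neighborhood of this set. Until then its increments are $O(\theta)$, and its drift is Lipschitz in the state and linear in the problem.

The Azuma–Hoeffding and Gronwall inequalities now apply as in Benaïm and Weibull (2003). For each $\varepsilon>0$ there are $c_1,c_2>0$ such that, for small $\theta$ and conditionally on the past, the process deviates from the continuous solution by more than $\varepsilon$ during a block with probability at most $c_1e^{-c_2/\theta}$. The same holds for the initial phase.

Take $\varepsilon<\min\{\rho,\eta\}/4$, small enough that a deviation of this size does not stop the process. For small $\theta$, a block without a larger deviation ends within $\rho$ of $\bar z$ and adds at least $\eta/(2\theta)$ to the sum in the proposition. The probability that any larger deviation occurs is at most $Nc_1e^{-c_2/\theta}$, which tends to zero.

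There are $(1+o(1))N\theta/\tau$ complete blocks. The initial phase and the last incomplete block contribute $O(1/\theta)=o(N)$. The claim follows with $\zeta=\eta/(4\tau)$. □

PROOF OF COROLLARY 2. By continuous dependence on the environment, (6) remains valid when lotteries lack full support. Let $(p^*,q^*)$ be a completely mixed equilibrium, and define

$$
\Gamma_t=\Psi^1(U^1_t)-p^*\cdot U^1_t+\Psi^2(U^2_t)-q^*\cdot U^2_t ,
$$

where superscripts refer to players.

The derivative of $\Gamma_t$ is the sum of the players' current payoffs, less the payoff of $p^*$ against $q_t$ and that of $q^*$ against $p_t$. Each equilibrium strategy earns its player's value against every strategy. Since the game has constant sum, $\dot\Gamma_t=0$.

By Proposition 2(ii), $\Gamma_t$ is a continuous function of $(p_t,q_t)$ with a unique minimum at $(p^*,q^*)$. If play starts elsewhere, it therefore never enters a sufficiently small neighborhood of this point. □
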